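# Competing with an Omniscient Sender: Online Persuasion of a Discounting Receiver

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated Bayesian persuasion with $d$ states, $n$ actions and $T$ rounds, where the sender knows neither the prior nor the receiver's utilities. Against a myopic receiver, regret lower bounds of $2^{\Omega(d)}$ and $\Omega(\sqrt T)$ are known. We consider a long-lived receiver who exactly maximizes discounted utility, and a stronger benchmark: the best *history-dependent* policy of a fully informed sender. The learner is given an interval in $(0,1)$ containing the discount factor and a positive lower bound on the receiver's value of information. With these bounds fixed, we design a polynomial-time algorithm with regret $\widetilde O(\sqrt{nd^3T})$, and we prove a lower bound of $\Omega(\sqrt{T/\log T})$. A second tuning of the algorithm has regret $O(nd^3\log^3(ndT))$ against the best static scheme. It has the same regret against the stronger benchmark once $T$ exceeds an instance-dependent threshold. The algorithm makes the receiver spell out the unknown parameters through his actions, and pays for accuracy with information. Finally, we show that an inverse-polynomial tolerance in the receiver's optimization can restore exponential regret.

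## 1 Introduction

In Bayesian persuasion [Kamenica and Gentzkow, 2011], a sender chooses what a receiver learns about a random state in order to steer his action. A good choice depends on the prior and on the receiver's utilities, which the sender often does not know.

Bacchiocchi et al. [2024] asked what it costs to know neither. They obtain regret of order $\sqrt T$, multiplied by a factor that is exponential in the size of the instance and grows with its bit-complexity. They also prove lower bounds of $2^{\Omega(d)}$ and $\Omega(\sqrt T)$. The first holds because a valuable action may be optimal at just one of exponentially many beliefs. The second holds because the prior must be estimated from samples.

Their receiver ignores the future. A receiver who cares about it raises two further difficulties. He may mislead the learner in order to be treated better later. Moreover, repeating one signaling scheme is no longer optimal for an informed sender, who can buy obedience today with information tomorrow. She can even buy strictly dominated actions, which myopic best responses never show. This paper asks whether an uninformed sender can compete with such an informed one.

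### 1.1 Original contributions

We answer positively under two assumptions. First, the receiver responds exactly optimally to the sender's algorithm, with a discount factor $\gamma$ in a known interval $[\underline\gamma,\overline\gamma]\subset(0,1)$. Second, full information is worth at least a known $\underline\Delta>0$ per round to him. Utilities and prior probabilities are arbitrary reals, and ties are broken arbitrarily.

Our main result (Theorem 1) is regret
$$\widetilde O\left(\sqrt{nd^2\Big(\frac1{1-\overline\gamma}+\frac d{\underline\Delta}\Big)T}\right)$$
against the optimal policy of a fully informed sender. The dependence on $T$ is optimal up to logarithmic factors (Theorem 3). This lower bound holds even with a known prior. It comes from actions that can only just be bought, and only at beliefs that must be located with extreme precision.

A second tuning gives regret polynomial in the same parameters and polylogarithmic in $T$ (Theorem 2). This holds on every instance against the static benchmark of Bacchiocchi et al., and for all large $T$ against the dynamic one. Their hard instances have a constant value of information, and our bounds depend only logarithmically on $1/\underline\gamma$. Thus, very little foresight removes both of their lower bounds.

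Our algorithm relies on exponentially small incentives. Theorem 4 shows that some such reliance is necessary for these guarantees.

### 1.2 Related works

Castiglioni et al. [2020] study online persuasion with a known list of receiver types. Zu et al. [2021] and Li and Lin [2025] consider known utilities and an unknown prior. In all these works, receivers are myopic.

The closest work is by Li and Lin [2026]. They study the dynamic benchmark for a discounting receiver, characterize it by direct recommendations backed by punishments, and obtain $O(\log^2T)$ regret. Their sender knows the receiver's utilities and the true prior, no action is weakly dominated, and only the receiver's subjective belief is unknown. We keep a common prior, but learn it together with the utilities and the discount factor.

Delaying the use of feedback is the standard defense against a discounting agent [Amin et al., 2013, Haghtalab et al., 2022], and we use it too. Rewarding actions with information appears in Ball [2023]. Menus are used for learning by Han et al. [2024] and Zuo [2026], whereas our protocol has no menus or messages. Communication through actions is classical in repeated games [Hart, 1985]. Our audit is a version of the mechanism of Becker et al. [1964], and our planning step uses promised utilities [Abreu et al., 1990, Bernasconi et al., 2023].

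## 2 Preliminaries

### 2.1 Bayesian persuasion

An instance has a set $\Theta$ of $d$ states, a set $\mathcal A$ of $n$ actions, and a full-support prior $\mu$. The receiver and the sender have utilities $u_\theta(a)\in[0,1]$ and $u^{\mathrm s}_\theta(a)\in[0,1]$, respectively. A signaling scheme maps each state to a distribution over finitely many signals. We write $\mathrm{OPT}$ for the sender's optimal one-shot utility when ties are broken in her favor.

Following Bacchiocchi et al. [2024], the *slice* of a signal is the vector $x\in[0,1]^d$ of its probabilities in the various states. The signal is sent with probability $\mu(x):=\sum_\theta\mu_\theta x_\theta$.

A round is *revealing* if its scheme announces the state, and *silent* if its scheme has a single signal. The scheme $\phi^x$ sends a special signal, the *probe*, with slice $x$, and otherwise announces the state. The *value of information* is
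$$\Delta:=\sum_\theta\mu_\theta\max_a u_\theta(a)-\max_a\sum_\theta\mu_\theta u_\theta(a).$$
We assume $\Delta>0$, that is, no action is optimal in every state. In particular, $n,d\ge2$.

### 2.2 Learning against a discounting receiver

The sender publicly commits to a *policy* for $T$ rounds. In each round, the policy selects a scheme from the history, possibly through a public finite lottery. A fresh state $\theta^t\sim\mu$ generates a signal. The receiver sees the scheme and the signal and plays $a^t$. Then the state, signal and action join the public history.

The receiver knows the instance and the policy. He follows any strategy that maximizes $\mathbb E\sum_t\gamma^{t}u_{\theta^t}(a^t)$. Such a strategy is optimal at every decision reached with positive probability. The sender's *payoff* is $\mathbb E\sum_t u^{\mathrm s}_{\theta^t}(a^t)$.

Let $\mathrm{DYN}_T$ be the supremum of this payoff over all policies and all optimal strategies of the receiver. The *dynamic* and *static regret* are
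$$R_T:=\mathrm{DYN}_T-\text{payoff},\qquad R^{\mathrm{st}}_T:=T\cdot\mathrm{OPT}-\text{payoff}.$$
Repeating an optimal scheme is a policy, so $R_T^{\mathrm{st}}\le R_T$.

A learning algorithm is a policy that depends only on $\Theta,\mathcal A,u^{\mathrm s},T$ and on bounds
$$0<\underline\gamma\le\gamma\le\overline\gamma<1,\qquad 0<\underline\Delta\le\Delta. \tag{1}$$

## 3 Warm-up: What information can buy

We measure the receiver's shortfall from full information in units in which eternal silence costs one. His *loss* from playing $a$ in state $\theta$ is $\frac{1-\gamma}{\Delta}(\max_{a'}u_\theta(a')-u_\theta(a))$. Maximizing discounted utility is the same as minimizing discounted loss.

Under a best response, a revealing round costs $0$ and a silent round costs $1-\gamma$. The receiver can always ignore the signals. Hence, under any policy,
$$\text{the optimal discounted loss from the start of any round lies in }[0,1]. \tag{2}$$

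Let $\ell_{a\theta}\le\mu_\theta/\Delta$ be $\mu_\theta$ times the loss of $a$ in $\theta$, and let $\nu:=\gamma\mu$. For $x\ge0$, define
$$\ell_a(x):=\sum_\theta\ell_{a\theta}x_\theta,\qquad \ell_*(x):=\min_a\ell_a(x),\qquad H_a(x):=\nu(x)-\ell_a(x)+\ell_*(x).$$
The *headroom* $H_a(x)$ is what remains of the threat of eternal silence after the receiver is compensated for playing $a$ at $x$. Both $\ell_*$ and $H_a$ are homogeneous and superadditive. Moreover, $\ell_*$ is monotone and $\ell_*(\mathbf 1)=1-\gamma$.

**Definition 1 (Plan).** Consider a finite rooted tree in which each non-root node $v$ carries a slice $x_v\ne0$ and an action $a_v$, and the slices of each node's children sum to at most $\mathbf 1$. Let
$$Z(v):=\sum_{v'\text{ child of }v}\big[\ell_{a_{v'}}(x_{v'})+\nu(x_{v'})Z(v')\big].$$
The tree is a *plan* if $H_{a_v}(x_v)\ge\nu(x_v)Z(v)$ at every non-root node. A plan is *$\sigma$-regular* if also $H_{a_v}(x_v)\ge\sigma\nu(x_v)$ at every such node.

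A plan is run from the root. In state $\theta$, play moves to child $v$ with probability $x_{v,\theta}$, and the sender collects $u^{\mathrm s}_\theta(a_v)$. With the remaining probability, play stops. The *value* of the plan is the expected total collected.

The number $Z(v)$ is the future loss of an obedient receiver. In every plan,
$$Z(v)\le\sum_{v'}[\ell_*(x_{v'})+\nu(x_{v'})]\le(1-\gamma)+\gamma=1.$$
The next lemma is a form of the characterization of Li and Lin [2026].

**Lemma 1.** *The payoff of any policy against an optimal receiver is the value of a plan of depth $T$ in which every non-root node has positive headroom.*

Headroom is what allows a learner to absorb estimation errors. Let $W_T(\sigma)$ be the supremum of the values of $\sigma$-regular plans of depth at most $T$. Let $\kappa_a:=\max_{y\in[0,1]^d}H_a(y)$, and define the *margin*
$$\kappa:=\min\{\kappa_a:\kappa_a>0\}.$$
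The margin is positive in every instance.

**Lemma 2.** *The following hold.*

1. *$W_T(\sigma)\ge T\cdot\mathrm{OPT}$ for every $\sigma\le1$.*
2. *$W_T(2^{-k})\ge\mathrm{DYN}_T-4T\log_2(1/\gamma)/k-2$ for every $k\ge4$.*
3. *$W_T(\sigma)\ge\mathrm{DYN}_T-1$ for every $\sigma\le\kappa/(8T^2)$.*

Part 2 holds because an action that uses almost the whole threat must be followed by a long period of almost no loss. Such actions are therefore rare. To reach regret $\sqrt T$ in this way, we must learn about $\sqrt T$ digits of the instance, in time nearly linear in the number of digits.

## 4 Learning to persuade a discounting receiver

Define
$$\Lambda:=\left\lceil\log_2\frac{16\,ndT}{\underline\gamma(1-\overline\gamma)\underline\Delta}\right\rceil,\qquad \Gamma:=nd^2\Lambda\left(\frac{\Lambda}{1-\overline\gamma}+\frac d{\underline\Delta}\right).$$
The algorithm takes an integer precision $k\ge\Lambda$ and sets
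$$M:=2^\Lambda,\quad Q:=2^k,\quad \delta:=Q^{-9},\quad p:=\frac{\underline\Delta}{4d},\quad D:=\left\lceil\frac{4\Lambda}{1-\overline\gamma}\right\rceil,$$
$$L:=13d^2k+nd(13d+1)k,\qquad \eta:=M^{-4L}.$$
Notice that $\gamma^D\le M^{-4}$ and $\gamma^{LD}\le\eta$. A *pause* consists of $D$ revealing rounds. The algorithm ignores all actions that are not explicitly used below, and it stops after round $T$.

> **Algorithm 1** `Ask-Audit-Persuade`$(k)$
> 1. Run `Open-Channel` to make the receiver almost indifferent between two answers.
> 2. Run `Elicit-Report` to obtain estimates $(\hat\nu,\hat\ell)$ through these answers.
> 3. Run `Follow-Plan` with the estimates.

**Proposition 1.** *Under (1), the payoff of Algorithm 1 against any optimal receiver is at least $W_T(2^{-k})-O(\Gamma k)$. Its running time is polynomial in $n,d,T,k$ and the encoding length of its input.*

Combining this with Lemma 2 gives our main results.

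**Theorem 1.** *Under (1), against any optimal receiver, Algorithm 1 with $k=\Lambda+\lceil\sqrt{T\Lambda/\Gamma}\,\rceil$ has $R_T=O(\sqrt{\Gamma\Lambda T})$.*

**Theorem 2.** *Under (1), against any optimal receiver, Algorithm 1 has $R^{\mathrm{st}}_T=O(\Gamma k)$. If $2^k\ge8T^2/\kappa$, it also has $R_T=O(\Gamma k)$. In particular, $k=3\Lambda$ gives $R^{\mathrm{st}}_T=O(\Gamma\Lambda)$ for all $T$, and $R_T=O(\Gamma\Lambda)$ for all $T\ge1/\kappa$.*

Each $\kappa_a$ is the value of a linear program. Thus, if $\mu$, $u$ and $\gamma$ are $B$-bit rationals, then $\log(1/\kappa)$ is polynomial in $n,d,B$. If every action is a best response to some belief, then $\kappa\ge\gamma\min_\theta\mu_\theta$.

### 4.1 Phase 1: `Open-Channel`

Let $a_0$ be the action played in the first round, which is silent. The receiver's *answer* in a later round is $0$ if he plays $a_0$, and $1$ otherwise.

The routine `Bit`$(x,\lambda)$ repeats $\phi^x$ until the probe is sent, and returns the answer to the probe. It ends with one *penalty round*. This round is silent with probability $\lambda$ after answer $1$, and with probability $1-\lambda$ after answer $0$. Otherwise it is revealing.

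> **Algorithm 2** `Open-Channel`
> 1. Play one silent round, then $N:=\lceil3\ln(dT)/p\rceil$ revealing rounds, then a pause. Let $\theta^\circ$ be a state with the most answers $1$ in the $N$ rounds.
> 2. Let $x_s:=(1-s)e_{\theta^\circ}+s\mathbf 1$ and $[s_-,s_+]:=[0,1]$. Do the following $4\Lambda$ times: for the midpoint $s$, repeat $\phi^{x_s}$ until the probe is sent, and pause; set $s_-:=s$ after answer $1$, and $s_+:=s$ after answer $0$. Finally, let $x^\circ:=x_{s_-}$.
> 3. Let $\lambda_0:=1/2$ and $h_j:=\frac12(2/3)^j$. For $j=0,\dots,7L\Lambda-1$, call `Bit`$(x^\circ,\lambda_j)$ and pause. Set $\lambda_{j+1}:=\lambda_j+h_j/3$ after answer $1$, and $\lambda_{j+1}:=\lambda_j-h_j/3$ after answer $0$. Let $\lambda^\circ$ be the last value.

Since $\sum_jh_j/3\le1/2$, every $\lambda_j$ lies in $[0,1]$.

Step 3 reaches exponentially high precision with short pauses. This is possible because an answer shifts all later penalties by only $O(h_j)$. The gain from lying therefore shrinks as fast as the search interval.

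**Definition 2 (Clean event).** $\mathcal E$ is the event that $\mu_{\theta^\circ}\ge p$ and that $\theta^\circ$ received answer $1$ at least once in the $N$ rounds of Step 1.

**Lemma 3.** *If $T>N$, then $\mathbb P(\mathcal E)\ge1-1/T$. Under $\mathcal E$, if Phase 1 ends before round $T$, the costs of the two answers in `Bit`$(x^\circ,\lambda^\circ)$, including the penalty round, differ by at most $\eta$.*

### 4.2 Phase 2: `Elicit-Report`

A *report* consists of $\hat\nu\in[0,1)^d$ and $\hat\ell\in[0,Q)^{n\times d}$, with entries that are multiples of $Q^{-13d}$. Reports correspond exactly to strings of $L$ bits. A hat denotes a quantity computed from the report in place of $(\nu,\ell)$.

The report is checked on one random *test*. A test lasts $LD$ rounds, and there are two kinds.

- Test $\theta\in\Theta$ starts with a revealing round. The other rounds are silent if the state was $\theta$, and revealing otherwise.
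- Test $(x,a)$ starts with $\phi^x$. The other rounds are silent if the probe was sent and the action was not $a$, and revealing otherwise.

If tests lasted forever, their optimal losses would be
$$\psi(\theta):=\nu_\theta,\qquad \psi(x,a):=\min\{\ell_a(x),\ \ell_*(x)+\nu(x)\}.$$
Let $\mathcal T$ contain all tests $\theta$, and all tests $(x,a)$ in which the entries of $x$ are multiples of $Q^{-12}$ in $[0,1/2]$.

> **Algorithm 3** `Elicit-Report`
> 1. Call `Bit`$(x^\circ,\lambda^\circ)$ $L$ times, and read the answers as a report.
> 2. If fewer than $LD$ rounds remain, reveal until the end.
> 3. Otherwise, draw $\tau\in\mathcal T$ uniformly and let $f_\tau:=\min\{1,\hat\psi(\tau)\}$. With probability $1-f_\tau$, run test $\tau$. With probability $f_\tau^2/2$, be silent for $LD$ rounds. With the remaining probability, reveal for $LD$ rounds.

We call a run *timely* if Phase 2 ends by round $T-LD-2L$.

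**Lemma 4.** *Under $\mathcal E$, in a timely run, the report satisfies, for all $\theta$, $a$ and $x\ge0$,*
$$|\hat\nu_\theta-\nu_\theta|\le\delta,\qquad |\hat\psi(x,a)-\psi(x,a)|\le\delta\|x\|_1. \tag{3}$$

The receiver reports before the test is drawn, so he must be accurate on all of the exponentially many tests. The sender never searches for hidden actions and never estimates the prior from samples.

### 4.3 Phase 3: `Follow-Plan`

Let $\hat\mu:=\hat\nu/\|\hat\nu\|_1$, chosen arbitrarily if $\hat\nu=0$. Let $\beta:=1/(2T^2)$, and let $\mathcal Z$ be the set of powers of $1-\beta$ in $[Q^{-4},1]$. Its elements are promises on the receiver's future loss. The grid is multiplicative, so it reaches exponentially small promises with only $O(kT^2)$ points.

Set $U_0:=0$. For $i\ge1$ and $z\in\mathcal Z$, let $U_i(z)$ be the value of the following linear program. It has one slice $x^{a,z'}\ge0$ for each $(a,z')\in\mathcal A\times\mathcal Z$.
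$$\max\ \sum_{a,z'}\sum_\theta\hat\mu_\theta\,x^{a,z'}_\theta\big(u^{\mathrm s}_\theta(a)+U_{i-1}(z')\big)\quad\text{s.t.}\quad\sum_{a,z'}x^{a,z'}\le\mathbf 1,$$
$$\sum_{a,z'}\big[\hat\ell_a(x^{a,z'})+z'\hat\nu(x^{a,z'})\big]\le z, \tag{4}$$
$$\hat H_a(x^{a,z'})\ge z'\hat\nu(x^{a,z'})+Q^{-7}\|x^{a,z'}\|_1\quad\text{for all }a,z'. \tag{5}$$
Each constraint (5) amounts to $n$ linear inequalities, and the zero solution is always feasible.

> **Algorithm 4** `Follow-Plan`
>
> Let $T'$ be the number of remaining rounds minus $LD$, and let $z:=1$. For $i=T',\dots,1$:
> 1. Take an optimal solution for $U_i(z)$ and send each signal $(a,z')$ with slice $x^{a,z'}$. With the remaining probability, announce the state and reveal until the end.
> 2. After signal $(a,z')$, set $z:=z'$ if the receiver plays $a$. Otherwise, be silent until the end.
>
> If the loop finishes, reveal until the end.

**Lemma 5.** *If (3) holds and $T'\ge1$, the receiver obeys every recommendation of Algorithm 4, and the sender's payoff in Phase 3 is at least $W_{T'}(1/Q)-4$.*

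## 5 Lower bounds

Our first lower bound shows that the rate in Theorem 1 is nearly optimal. It also shows that the condition on $\kappa$ in Theorem 2 cannot be dropped.

**Theorem 3.** *For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, for all large $T$, every algorithm has $R_T\ge c_\gamma\sqrt{T/\log T}$ on some instance with $d=2$, $n=3$ and $\Delta=(1-\gamma)/4$. This holds even if $\mu$, $\gamma$ and $\Delta$ are known, and however the receiver breaks ties.*

In the hard instances, a strictly dominated action can be bought only near an unknown belief. The sender must either forgo this action or pay to learn the digits of that belief.

The second lower bound concerns exact optimization. Call a receiver *$\varepsilon$-optimal* if he always picks an action whose value is within $\varepsilon$ of the best. Here, the value of an action is the discounted utility from the current round on, under optimal play afterwards.

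**Theorem 4.** *Fix $\gamma\in(0,1)$. For all large odd $d$, there are $\varepsilon=2^{-\Theta(d/\log d)}$ and $T=2^{\Theta(d)}$ such that every algorithm has $R_T^{\mathrm{st}}=\Omega(T/d)$ against some $\varepsilon$-optimal receiver. The instance has $n=d+1$, a known prior and $\Delta=\Theta(1/d)$. On it, an informed sender has static regret at most $1$ against every $\varepsilon$-optimal receiver.*

We do not know the optimal dependence on $n$ and $d$, or whether a single tuning can achieve both Theorem 1 and the polylogarithmic bounds of Theorem 2.

# Appendix

Appendix A proves the results on plans, Appendix B analyzes the algorithm, and Appendix C proves the lower bounds.

## A Omitted proofs from Section 3

### Proof of Lemma 1

Take as nodes the action sequences $v=(a^1,\dots,a^t)$ that have positive probability. Let $a_v:=a^t$ and
$$x_{v,\theta}:=\mathbb P(a^t\mid a^1,\dots,a^{t-1},\ \theta^t=\theta).$$
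Since $\theta^t$ is independent of earlier actions, the value of this tree is the sender's payoff. For the same reason, $Z(v)$ is the receiver's expected discounted loss from round $t+1$ on, given $v$.

Consider the following deviation. Whenever his strategy is about to complete $v$, the receiver instead plays a minimizer of $\ell_a(x_v)$. From then on, he plays an action that is optimal under the prior. This deviation is not profitable, so
$$\ell_{a_v}(x_v)+\nu(x_v)Z(v)\le\ell_*(x_v)+\nu(x_v)(1-\gamma^{T-t}).$$
Hence $H_{a_v}(x_v)\ge\nu(x_v)(Z(v)+\gamma^{T-t})$, which proves both claims. ∎

### Proof of Lemma 2

*Part 1.* Repeat an optimal one-shot scheme, labeling each signal with the best response that it induces. Every node has $H_{a_v}(x_v)=\nu(x_v)$. By induction from the leaves, $Z(v)\le\ell_*(\mathbf 1)+\gamma=1$. The tree is therefore a $1$-regular plan of value $T\cdot\mathrm{OPT}$.

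*Part 2.* Take a plan from Lemma 1 and let $\sigma:=2^{-k}$. Call $v$ *critical* if $H_{a_v}(x_v)<\sigma\nu(x_v)$. A critical node satisfies
$$Z(v)<\sigma,\qquad \ell_{a_v}(x_v)\ge\nu(x_v)-H_{a_v}(x_v)\ge\gamma\mu(x_v)/2.$$

Let $j:=\lfloor(k-2)/\log_2(1/\gamma)\rfloor$. Given that play reaches a critical node $v$, let $P$ be the probability of meeting another one in the next $j$ rounds. The inequalities above give $\sigma>Z(v)\ge\gamma^jP/2$, so $P\le1/2$.

On any path, at most $T/(j+1)+1$ critical nodes have no critical successor within $j$ rounds. Hence the expected number of critical nodes visited is at most
$$2\left(\frac T{j+1}+1\right)\le\frac{4T\log_2(1/\gamma)}k+2.$$

Working up from the leaves, replace each critical node $v$ by siblings with the nonzero slices $x_{v,\theta}e_\theta$. Give each sibling an action of zero loss in $\theta$ and a copy of the subtree below $v$. No value of $Z$ increases. The new nodes have $H=\nu$ and $Z\le1$, so the result is a $\sigma$-regular plan. The sender loses at most one unit per visit to a critical node.

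*Part 3.* Take a plan from Lemma 1. Each action $a$ that it uses has a slice $y^a\in[0,1]^d$ with $H_a(y^a)\ge\kappa$. In particular, $\ell_a(y^a)\le\ell_*(y^a)+\nu(y^a)\le1$.

Let $\rho:=1/(4T^2)$. At a node with slice $x$ and action $a$, set
$$\tilde x:=\begin{cases}x+\rho\,\nu(x)\,y^a&\text{if }H_a(x)<\nu(x)/2,\\ x&\text{otherwise.}\end{cases}$$
In the first case, $\ell_a(x)>\nu(x)/2$. Thus, in both cases,
$$\nu(\tilde x)\le(1+\rho)\nu(x),\qquad \ell_a(\tilde x)\le(1+2\rho)\ell_a(x).$$
Moreover, the vectors $\tilde x$ of siblings sum to at most $(1+\rho)\mathbf 1$.

Replace every slice $x$ by $\tilde x/(1+2\rho)^2$. By induction, the new future losses satisfy $Z'\le Z/(1+2\rho)$. Superadditivity gives
$$H_a(\tilde x)\ge H_a(x)\ge\nu(x)Z\ge\nu(\tilde x)Z',$$
so the new tree is a plan.

In the first case, we also have $H_a(\tilde x)\ge\rho\kappa\nu(x)\ge\rho\kappa\nu(\tilde x)/2$. In the second case, $H_a(\tilde x)\ge\nu(\tilde x)/2$. Since $\kappa\le1$, the plan is $\kappa/(8T^2)$-regular.

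Finally, the value of a tree is monotone in its slices. The new value is therefore at least $(1+2\rho)^{-2T}\ge1-1/T$ times the old one, which is at most $T$. ∎

## B Omitted proofs from Section 4

### B.1 Proof of Lemma 3

Let
$$g(x):=\frac{\ell_{a_0}(x)-\min_{a\ne a_0}\ell_a(x)}{\mu(x)}$$
be the immediate gain from answering $1$ rather than $0$ at slice $x$. Suppose that the next $D$ rounds are revealing whatever the receiver does. By (2), his optimal future loss then lies in $[0,\gamma^D]$. Hence, in Steps 1 and 2,
$$\text{answer }1\text{ implies }g(x)\ge-M^{-4},\qquad\text{answer }0\text{ implies }g(x)\le M^{-4}. \tag{6}$$
In particular, the first round gives $g(\mathbf 1)\le M^{-4}$.

*Step 1.* Since $\ell_{a_0}(\mathbf 1)\ge1-\gamma$, some state $\theta^*$ has $\ell_{a_0\theta^*}\ge(1-\gamma)/d$. Losses are at most $(1-\gamma)/\Delta$, so $\mu_{\theta^*}\ge\Delta/d\ge4p$. Also, $g(e_{\theta^*})\ge(1-\gamma)/d>M^{-4}$, so this state always receives answer $1$.

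By the multiplicative Chernoff bounds, $\theta^*$ appears fewer than $2pN$ times with probability at most $e^{-pN/2}$. A state of probability below $p$ appears at least $2pN$ times with probability at most $e^{-pN/3}$. Thus $\mathcal E$ fails with probability at most $de^{-pN/3}\le1/T$.

*Step 2.* Under $\mathcal E$, (6) maintains $g(x_{s_-})\ge-M^{-4}$ and $g(x_{s_+})\le M^{-4}$.

The numerator of $g(x_s)$ is $(1/\Delta)$-Lipschitz in $s$. The denominator is $1$-Lipschitz and at least $p$, and $|g|\le1/\Delta$. Hence $g(x_s)$ has Lipschitz constant at most $2/(p\Delta)\le M^2$. The final interval has length $M^{-4}$, so
$$|g(x^\circ)|\le M^{-4}+M^{-2}\le c,\qquad\text{where }c:=\gamma(1-\gamma)\ge1/M.$$

*Step 3.* A silent penalty round costs $c$. Therefore, in `Bit`$(x^\circ,\lambda)$, the cost of answer $1$ minus that of answer $0$ equals
$$-g(x^\circ)+c(2\lambda-1)=2c(\lambda-\lambda^*),\qquad \lambda^*:=\frac12+\frac{g(x^\circ)}{2c}\in[0,1].$$

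We now compare the continuations that follow the two answers at iteration $j$. The values $\lambda$ are used only in penalty rounds, and what happens in a penalty round affects nothing later. We may thus restrict attention to strategies that best respond in penalty rounds and otherwise disregard them.

Under any such strategy, the two continuations generate the same distribution of play outside penalty rounds. Corresponding penalty probabilities differ by $2h_j/3$, and all these rounds come after the pause. The optimal continuation losses therefore differ by at most
$$\frac{2h_j}3\sum_{i\ge D}\gamma^i(1-\gamma)\le\frac{2h_j}{3}M^{-4}<\frac{2ch_j}3.$$

Consequently, if $|\lambda_j-\lambda^*|>h_j/3$, the receiver gives the immediately cheaper answer, and $\lambda_j$ moves toward $\lambda^*$. Otherwise, either move ends within $2h_j/3$ of $\lambda^*$. By induction, $|\lambda_j-\lambda^*|\le h_j$ for all $j$.

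The final cost difference is at most $(2/3)^{7L\Lambda}\le2^{-4L\Lambda}=\eta$. ∎

### B.2 Proof of Lemma 4

*The audit.* For a report $r$, define
$$E(r):=\frac1{2|\mathcal T|}\sum_{\tau\in\mathcal T}(f_\tau-\psi(\tau))^2.$$
By (2), making the $LD$ rounds of the audit last forever changes the optimal loss by at most $\gamma^{LD}\le\eta$. Moreover,
$$(1-f)\psi+\frac{f^2}2=\psi-\frac{\psi^2}2+\frac{(f-\psi)^2}2.$$
The optimal loss at the start of the audit is thus within $\eta$ of $C+E(r)$, where $C$ does not depend on $r$. This estimate includes all that happens in Phase 3.

*The message.* For a string $w$ of $j\le L$ bits, let $E(w)$ be the minimum of $E$ over its completions. Let $V_j(t,w)$ be the optimal loss from round $t$ on, when $j$ calls to `Bit` have just finished and have produced $w$. We claim that
$$|V_j(t,w)-C_j(t)-A_j(t)E(w)|\le(L-j+1)\eta \tag{7}$$
for numbers $C_j(t)$ and $A_j(t)\ge0$ that do not depend on $w$. For $t>T$, we set $V_j$, $C_j$ and $A_j$ to zero.

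For $j=L$, take $A_L(t)=1$ if at least $LD$ rounds remain, and $A_L(t)=0$ otherwise.

For $j<L$, let $t'$ be the round of the next probe. Its distribution does not depend on $w$, and the rounds before it cost nothing. If $t'\ge T$, the loss does not depend on $w$. If $t'<T$, the optimal loss at the probe is
$$\min_{b\in\{0,1\}}\big[c_b+\gamma^2V_{j+1}(t'+2,wb)\big], \tag{8}$$
where the costs of the two answers satisfy $|c_0-c_1|\le\eta$ by Lemma 3. Since $E(w)=\min_bE(wb)$, claim (7) follows with
$$A_j(t):=\mathbb E\big[\gamma^{t'-t+2}A_{j+1}(t'+2)\big]\ge p\gamma^2A_{j+1}(t+2).$$

We have $p\gamma^2\ge M^{-2}$. In a timely run, every probe occurs by round $T-LD-2L$. Iterating the last inequality then gives $\gamma^2A_{j+1}(t'+2)\ge M^{-2L}$ at each probe.

The chosen bit attains the minimum in (8). By (7), it satisfies
$$M^{-2L}\big(E(wb)-E(w)\big)\le\eta+2L\eta\le3L\eta.$$
Summing over the $L$ bits, the submitted report $r$ satisfies
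$$E(r)\le\min_{r'}E(r')+3L^2M^{-2L}\le\min_{r'}E(r')+Q^{-24d}.$$
Here we used $3L^2\le M^L$ and $L\ge24dk$.

*Accuracy.* Rounding $(\nu,\ell)$ down gives a report whose error on every test is at most $dQ^{-13d}\le Q^{-12d}$. Hence $2E(r)\le3Q^{-24d}\le Q^{-23d}$. Since $|\mathcal T|\le d+nQ^{12d}\le Q^{13d}$, every test satisfies
$$|f_\tau-\psi(\tau)|\le Q^{-5d}\le Q^{-10}.$$

For tests $\theta$, we have $f_\theta=\hat\nu_\theta$, which gives the first part of (3).

For tests $(x,a)$, we have $\psi(x,a)\le1/2$. Thus $f_\tau<1$, and so $f_\tau=\hat\psi(x,a)$. Both $\psi(\cdot,a)$ and $\hat\psi(\cdot,a)$ are $Q^2$-Lipschitz in the maximum norm. They therefore differ by at most $3Q^{-10}$ on $[0,1/2]^d$. By homogeneity, they differ by at most $6Q^{-10}\|x\|_\infty\le\delta\|x\|_1$ at every $x\ge0$. ∎

### B.3 Proof of Lemma 5

*Comparing the two models.* We have the identities
$$\ell_*(x)=\min_a\psi(x,a),\qquad \max\{H_a(x),0\}=\ell_*(x)+\nu(x)-\psi(x,a),$$
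and they also hold with hats. By (3), the positive parts of $H_a(x)$ and $\hat H_a(x)$ differ by at most $3\delta\|x\|_1$.

Suppose that either headroom exceeds $3\delta\|x\|_1$. Then both are positive, so $\psi(x,a)=\ell_a(x)$ and $\hat\psi(x,a)=\hat\ell_a(x)$. It follows that, for every $z\in[0,1]$,
$$\begin{aligned}|(\hat\ell_a+z\hat\nu)(x)-(\ell_a+z\nu)(x)|&\le2\delta\|x\|_1,\\ |(\hat H_a-z\hat\nu)(x)-(H_a-z\nu)(x)|&\le4\delta\|x\|_1.\end{aligned} \tag{9}$$

Also, $\|\hat\mu-\mu\|_1\le2d\delta/\gamma\le T^{-2}$. By coupling the states, the value of any fixed tree of depth at most $T$ changes by at most $1$ when $\mu$ is replaced by $\hat\mu$.

*The receiver obeys.* By (5), estimate (9) applies to every nonzero slice used by Algorithm 4. Let $Y_i(z)$ be the true loss of a receiver who always obeys, starting from iteration $i$ with promise $z$. The $\ell_1$-norms of the slices in a round sum to at most $d$. Thus (4), (9) and induction on $i$ give
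$$Y_i(z)\le z+\frac{2d\delta}{1-\gamma}\le z+Q\delta.$$

Consider signal $(a,z')$ with slice $x\ne0$. Disobedience leads to at least $LD$ silent rounds, which cost at least $1-\eta$. The advantage of obeying, multiplied by $\mu(x)$, is therefore at least
$$H_a(x)-\nu(x)(z'+Q\delta+\eta)\ge(Q^{-7}-4\delta-Q\delta-\eta)\|x\|_1>0.$$
So the receiver obeys, and the sender's payoff is at least $U_{T'}(1)-1$.

*The program has high value.* Take a $(1/Q)$-regular plan of depth at most $T'$. Delete every node with $\mu(x_v)<\|x_v\|_1/(dT^2)$, together with its subtree. In each round, play enters a deleted node with probability at most $T^{-2}$, so the value drops by at most $1$. The result is still a $(1/Q)$-regular plan, and its nodes satisfy $\nu(x_v)\ge Q^{-2}\|x_v\|_1$.

Label each node with the least $z_v\in\mathcal Z$ such that
$$z_v\ge(1-\beta)^2Z(v)+Q^{-4}.$$
This label exists because $Z(v)\le1$ and $\beta\ge Q^{-2}$. It satisfies
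$$z_v\le(1-\beta)Z(v)+\frac{Q^{-4}}{1-\beta}.$$

Now scale all slices by $(1-\beta)^2$, which loses at most $2\beta T^2=1$ in value. We check that the scaled slices of the children of each node $v$ satisfy (4) and (5) with $z=z_v$.

For (5), which is homogeneous, every non-root node satisfies
$$H_{a_v}(x_v)-z_v\nu(x_v)\ge\beta H_{a_v}(x_v)-2Q^{-4}\nu(x_v)\ge(Q^{-3}-2Q^{-4})\nu(x_v)\ge Q^{-6}\|x_v\|_1.$$
Thus (9) applies, and (5) follows from $Q^{-6}-4\delta\ge Q^{-7}$.

For (4), summing over the children $v'$ of $v$ gives
$$(1-\beta)^2\sum_{v'}\big[\ell_{a_{v'}}(x_{v'})+z_{v'}\nu(x_{v'})\big]\le(1-\beta)^2Z(v)+(1-\beta)Q^{-4}\le z_v-\beta Q^{-4}.$$
By (9), passing to the reported quantities adds at most $2d\delta\le\beta Q^{-4}$.

Merging children with the same action and label preserves feasibility, by superadditivity. By induction from the leaves, $U_i(z_v)$ is at least the $\hat\mu$-value of the scaled subtree below any node $v$ at depth $T'-i$. Since $U_{T'}$ is nondecreasing in $z$, we get $U_{T'}(1)\ge W_{T'}(1/Q)-3$. ∎

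### B.4 Proofs of Proposition 1 and Theorems 1 and 2

*Proposition 1.* If $T\le N$, the payoff bound is trivial, since $N=O(\Gamma k)$. Otherwise, let $t_0\le T$ be the number of rounds spent in Phases 1 and 2.

The event $\mathcal E$ is determined in Step 1 of Algorithm 2. Under it, every probe in Steps 2 and 3 and in the message has probability at least $p$. Hence
$$\mathbb E[t_0\mid\mathcal E]=O\big(N+L\Lambda(D+1/p)\big)=O(\Gamma k).$$

Truncating a regular plan leaves a regular plan, so $W_{T'}(1/Q)\ge W_T(1/Q)-(T-T')$. Under $\mathcal E$, in a timely run, Lemmas 4 and 5 therefore give a conditional payoff of at least
$$W_T(1/Q)-t_0-LD-2L-4.$$
In a run that is not timely, this expression is negative, so the bound still holds. The failure of $\mathcal E$ costs at most $T\cdot(1/T)=1$. This proves the payoff bound.

Phases 1 and 2 use numbers of polynomial length, and a test can be sampled without listing $\mathcal T$. Phase 3 solves $O(kT^3)$ linear programs of polynomial size. Earlier values $U_{i-1}$ enter only their objectives, so encoding lengths remain polynomial. ∎

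*Theorem 1.* Since $\log_2(1/\gamma)\le\Lambda$, Proposition 1 and part 2 of Lemma 2 give
$$R_T=O(\Gamma k+T\Lambda/k)=O\big(\Gamma\Lambda+\sqrt{\Gamma\Lambda T}\big).$$
We conclude by using $R_T\le T$ and $\min\{T,\Gamma\Lambda\}\le\sqrt{\Gamma\Lambda T}$. ∎

*Theorem 2.* Combine Proposition 1 with parts 1 and 3 of Lemma 2. For $k=3\Lambda$ and $T\ge1/\kappa$, we have $2^k\ge8T^3\ge8T^2/\kappa$. ∎

## C Omitted proofs from Section 5

### Proof of Theorem 3

*The instances.* Let $j:=\lceil\sqrt{T\ln T}\rceil$ and $\sigma:=3\gamma^j/(1-\gamma)$. For large $T$, we have $\sigma<\gamma$. Let $\mathcal I$ be the set of points $\frac12+\frac{2\sigma i}{1-\gamma}$, for integers $i\ge0$, that lie in $[1/2,2/3]$. Then $|\mathcal I|\ge(1-\gamma)^2\gamma^{-j}/36$.

For $q\in\mathcal I$, the prior is uniform on two states. The receiver's utility is one minus a quarter of the entry in the following table.

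| | $\theta_1$ | $\theta_2$ |
|---|---|---|
| $a_1$ | $0$ | $2(1-\gamma)$ |
| $a_2$ | $2(1-\gamma)\frac q{1-q}$ | $0$ |
| $a_3$ | $2(1-\gamma)q+\gamma-\sigma$ | $2(1-\gamma)q+\gamma-\sigma$ |

Then $\Delta=(1-\gamma)/4$, and the entries are exactly the losses of Section 3. The sender gets $1$ from $a_3$. She gets $1/2$ when $a_i$ is played in $\theta_i$, for $i=1,2$. In the remaining cases, called *mismatches*, she gets $0$.

Let $\pi$ be the posterior probability of $\theta_2$. The loss of $a_3$ exceeds that of the better of $a_1$ and $a_2$ by at least $\gamma-\sigma+2(1-\gamma)|\pi-q|$. By (2), an optimal receiver plays $a_3$ only if this is at most $\gamma$, that is, only if
$$|\pi-q|\le\frac{\sigma}{2(1-\gamma)}.$$
Each posterior satisfies this for at most one $q\in\mathcal I$.

*An informed policy.* In the rounds $j,2j,\ldots$ up to $T-j$, use $\phi^x$ with $x=((1-q)/q,\,1)$. The probe has posterior $q$ and probability at least $3/4$. Reveal in all other rounds. If the receiver ever fails to play $a_3$ at a probe, be silent until the end.

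Relative to a myopic best response at a probe, obeying now and later costs at most $\gamma-\sigma+2\gamma^j/(1-\gamma)$. Disobeying costs at least $\gamma(1-\gamma^j)$, which is larger. Hence
$$\mathrm{DYN}_T\ge\frac T2+G,\qquad G:=\frac38\left(\frac Tj-2\right).$$

*The cost of learning.* Fix an algorithm. Let $t^*$ be the first round in which $a_3$ is played, and let $m$ be the number of earlier mismatches. If $a_3$ is never played, the sender's total is at most $T/2$, which falls short of $\mathrm{DYN}_T$ by at least $G$.

Otherwise, her total through round $t^*$ is $(t^*+1-m)/2$. Given the history, her expected payoff afterwards is at most $\mathrm{DYN}_{T-t^*}$. Starting with $t^*$ revealing rounds shows that $\mathrm{DYN}_T\ge t^*/2+\mathrm{DYN}_{T-t^*}$. The conditional shortfall is thus at least $(m-1)/2$.

*Counting.* Fix the states and the randomness that generates lotteries and signals. Their distribution does not depend on $q$. The round $t^*$ and the set of earlier mismatches then determine all earlier actions, and hence the posterior at $t^*$. The event $\{t^*\le T,\ m\le m_0\}$ can therefore occur for at most $(T+1)^{m_0+1}$ values of $q$.

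Let $m_0$ be the largest integer for which this number is at most $|\mathcal I|/2$. Then $m_0=\Omega(j/\log T)$, with a constant depending on $\gamma$. For uniformly random $q$, the event has probability at most $1/2$. The average regret is thus at least
$$\frac12\min\left\{\frac{m_0}2,\,G\right\}-\frac12=\Omega\left(\sqrt{T/\log T}\right).\qquad∎$$

### Proof of Theorem 4

*The instances.* We add one state to the hard instance of Bacchiocchi et al. [2024]. Let $d=2m+1$ and $\alpha:=(1-\gamma)/(10m)$. State $0$ has probability $1-\alpha$, and states $1,\dots,2m$ have probability $\alpha/(2m)$ each. An instance is indexed by an $m$-element set $S\subset\{1,\dots,2m\}$. The receiver has the following actions:

- for each $i\ge1$, a guess that pays $1$ in state $i$ and $0$ elsewhere;
- a safe action that always pays $1/m$;
- a hidden action $a^\star$ that pays $1/m$ in $S$ and $0$ elsewhere.

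The sender gets $1$ from $a^\star$ and $0$ otherwise. Then $\mathrm{OPT}=\alpha/2$ and $\Delta=\alpha(1-1/m)$. By (2), an action changes the receiver's optimal discounted future utility by at most $b:=\gamma\Delta/(1-\gamma)\le1/(10m)$. Set
$$J:=\left\lfloor\frac m{12\ln n}\right\rfloor,\qquad \varepsilon:=\max\{\gamma^J,e^{-m/12}\},\qquad T:=\left\lfloor\frac{\alpha e^{m/12}}4\right\rfloor.$$

An informed sender sends a probe exactly in the states of $S$ and reveals the other states. She demands $a^\star$ at the probe, under the threat of permanent silence. Before the last round, disobedience costs at least $\gamma\alpha/4$, which exceeds $\varepsilon$ for large $d$. Her static regret is thus at most $1$.

*A posterior exposes few sets.* Say that a posterior $\pi$ *exposes* $S$ if $\pi(S)\ge0.9$ and $\max_{i\ge1}\pi_i\le1.1/m$. If it does not, another action beats $a^\star$ immediately by more than $b$, so $a^\star$ is not optimal.

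Fix $\pi$ with $\max_{i\ge1}\pi_i\le1.1/m$. For uniformly random $S$, the sum $\pi(S)$ has mean at most $1/2$. By Hoeffding's inequality for sampling without replacement [Hoeffding, 1963], $\pi$ exposes $S$ with probability at most
$$\exp\big(-2(0.4)^2m/1.1^2\big)\le e^{-m/4}.$$

*Ignoring the hidden action is cheap.* Fix an algorithm. At a decision point $I$ of the receiver, let $g_S(I)$ be the utility he loses by being forbidden to ever play $a^\star$. The safe action weakly dominates $a^\star$, and (2) also holds with the prohibition. Thus $g_S(I)\le b$.

If the posterior at $I$ does not expose $S$, then
$$g_S(I)\le\gamma\max_{a\ne a^\star}\mathbb E[g_S(I')\mid I,a],$$
where $I'$ is the next decision point. Define $F^0_S:=0$ and
$$F^i_S(I):=\mathbf 1\{I\text{ exposes }S\}+\sum_{a\ne a^\star}\mathbb E[F^{i-1}_S(I')\mid I,a].$$
All terms beyond round $T$ are zero. By induction, $g_S\le b(F^J_S+\gamma^J)$.

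Transitions between decision points do not depend on $S$. Hence $\mathbb E_S[F_S^J(I)]\le n^Je^{-m/4}\le e^{-m/6}$. Since $b\le1/2$, Markov's inequality gives, for every $I$,
$$\mathbb P_S\big(g_S(I)>\varepsilon\big)\le\mathbb P_S\big(F_S^J(I)>\varepsilon\big)\le e^{-m/12}.$$

*The receiver.* Fix a strategy that is optimal at every decision point when $a^\star$ is forbidden. It can be chosen independently of $S$, and its action is $\varepsilon$-optimal whenever $g_S(I)\le\varepsilon$. Let the receiver follow it at such points and play optimally elsewhere.

For random $S$, he ever departs from the fixed strategy with probability at most $Te^{-m/12}\le\alpha/4$. The sender earns nothing unless he does. Her average static regret is therefore at least $\alpha T/2-\alpha T/4=\Omega(T/d)$. ∎
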